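\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Lottery Contracts with Optimal Aggregation Accuracy\\ for Privacy-Aware Crowdsensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center with budget $B$ wants the average of $n$ bounded readings. The users do not trust it, and each has a private cost per unit of differential privacy. The REAP mechanism of Zhang, He, Chen and Zhang optimizes the contracts for this task, with Laplace noise, deterministic privacy levels and a Chebyshev bound fixed in advance. We optimize jointly over lottery contracts, fully interactive locally private protocols and arbitrary estimators. For $B\to\infty$ with $B=O(n)$, we determine the best $(\alpha,\delta)$-accuracy with its exact leading constant, without any regularity assumption on the costs. Below an explicit budget per user, an asymptotically optimal contract has a closed form: it buys one noisy bit, at a level between $2.17$ and $2.2$, from randomly selected users. For $B=o(n)$ its error is of order $B^{-1/2}$, against $\sqrt n/B$ for REAP. For $B/n\to\infty$ we give a second closed-form contract, which attains the least mean squared error with its exact leading constant. The characterization for $B=O(n)$ extends to a continuum of types.
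\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} mobile crowdsensing, a fusion center (FC) pays participatory users (PUs) for sensor readings and aggregates them. If FC is not trusted, each PU randomizes her reading on her own device and must be compensated for the privacy she still loses. FC then has to turn a fixed budget into as much accuracy as possible, without knowing how much each PU values privacy.

Zhang, He, Chen and Zhang \cite{reap} cast this as a contract design problem. Their main theorem gives a closed-form menu, called REAP, for minimizing $\sum_u\epsilon_u^{-2}$ under budget and incentive constraints. This objective arises from one particular way of collecting data, in which every PU adds Laplace noise at a deterministic level $\epsilon_u$. The theorem therefore leaves open what accuracy the budget can buy. In fact, for a fixed budget the error of REAP grows with the population.

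Substituting a better noise distribution does not settle the question, because the contract and the noise have to be chosen together. At a small level $\epsilon$, a report costs order $\epsilon$ and carries information of order $\epsilon^2$. It is better to buy a larger level with a small probability. The level that turns out to be right, about $2.18$, is far outside the range $\epsilon\le0.712$ in which the best unbiased randomizer is known in closed form \cite{park}.

We keep the utilities and the accuracy criterion of \cite{reap} and solve the joint problem. Our contributions are as follows.
\begin{enumerate}
\item We determine the optimal $(\alpha,\delta)$-accuracy and mean squared error (MSE) up to a factor $1+o(1)$ whenever $B\to\infty$ and $B=O(n)$. The lower bound covers full interaction and biased estimators, and it is uniform over type distributions.
\item We solve exactly the trade-off between variance and \emph{expected} privacy level when the price of privacy exceeds an explicit constant. This gives the optimal contract in closed form below an explicit budget per user.
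\item We find the sharp constant in this trade-off at large levels, which gives a closed-form contract for large budgets.
\end{enumerate}
Between the two closed-form ranges, the optimum is the value of a convex program that we do not solve explicitly.

Section \ref{sec:rel} reviews related work. Section \ref{sec:model} sets up the model and relates privacy to accuracy for one PU. Section \ref{sec:design} contains the main result, Theorem \ref{thm:main}. Section \ref{sec:cont} treats continuous types, Section \ref{sec:num} gives a numerical comparison, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:rel}

Ghosh and Roth \cite{gr} began the study of buying differential privacy. For an untrusted collector, the work closest to ours after \cite{reap} is that of Fallah et al. \cite{fallah}. They assume i.i.d. data, independent of the costs. They show that weighted Laplace reports are optimal up to a constant factor for levels at most $1$, and they optimize payments within this family under a regularity condition. Xu et al. \cite{jsam} choose sampling probabilities and privacy payments jointly in federated learning. These works do not identify the best accuracy over all protocols with its constant.

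Menus of lotteries, with purchase probability inversely proportional to the square root of the virtual cost, are due to Roth and Schoenebeck \cite{rs} and were refined by Chen et al. \cite{chen}. There the data are bought without noise, and the estimator is linear and unbiased. We use their idea together with Myerson's ironing \cite{myerson}.

Another line of work fixes the privacy level and has no payments. Duchi et al. \cite{djw} found the minimax rates. Asi et al. \cite{aft} reduced unbiased non-interactive protocols to a single randomizer. Steinberger \cite{stein} developed efficiency theory for sequentially interactive protocols in parametric models. For unbiased reports on an interval, Baek et al. \cite{baek} approximate the least worst-case variance by discretization and duality. Park et al. \cite{park} determine it for $\epsilon\le0.712$ with a dithered sign mechanism. Our one-bit randomizer is theirs, with an option not to participate and a level that depends on the threshold. Our least favorable prior is an analogue of theirs, but it has to defeat all privacy levels at once. At large levels, the order $e^{-2\epsilon/3}$ of the variance is known from \cite{gv}.

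The proofs also use staircase decompositions \cite{kov}, the product form of interactive transcripts (see \cite{bco}), convexification over posteriors \cite{kg}, the local asymptotic minimax method \cite{vdv}, and Latin hypercube sampling with the variance bound of \cite{owen}. We prove what we need from these.

\section{System Model}\label{sec:model}

\subsection{System Overview}

PU $u\in\{1,\dots,n\}$ holds a reading $x_u\in[-1,1]$. For readings of range $\gamma$, all errors scale by $\gamma/2$. We write $\av a=\frac1n\sum_ua_u$ for an average over PUs, so FC wants $s=\av x$. The readings are arbitrary and may be related to the privacy preferences in any way.

FC posts a menu, and each PU signs one item. A lottery specified by that item fixes her privacy level $\epsilon_u\ge0$ and her payment. FC then collects data and outputs an estimate $\hat s$.

\subsection{Differentially Private Data Reporting}

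A random function of $x$ is \emph{$\epsilon$-private} if changing $x$ multiplies the probability of any event by at most $e^\epsilon$.

\begin{definition}[Protocol]
A protocol has finitely many rounds. In each, FC selects a PU on the basis of the past. She sends a message that depends on the past, her reading and her own coins. The transcript $T$ consists of the lottery outcomes, FC's coins and all messages. Given the levels, $T$ must be $\epsilon_u$-private in $x_u$, for every $u$ and all values of the other readings. The estimate is any function of $T$.
\end{definition}

As in \cite{reap}, a PU of type $\theta$ who receives $p$ at level $\epsilon$ has utility $p-\theta\epsilon$. She evaluates a lottery by its expected utility.

\subsection{Privacy versus Accuracy}

\begin{definition}[Accuracy]
For $0<\delta<1$, an estimate is $(\alpha,\delta)$-accurate if $\Pr[|\hat s-s|\ge\alpha]\le1-\delta$ for all readings. Its MSE is the supremum of $\E(\hat s-s)^2$ over all readings.
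\end{definition}

Our results are expressed through a problem for a single PU.

\begin{definition}[Randomizer]
A randomizer maps $x$ to a uniformly bounded random pair $(\epsilon,Z)$. The law of $\epsilon$ does not depend on $x$, and given $\epsilon$ the real output $Z$ is $\epsilon$-private. It is unbiased if $\E_xZ=x$ for all $x$. For $\ell,\tau>0$, let
\[
W(\ell)=\inf\Big\{\sup_x\Var_xZ:\ (\epsilon,Z)\text{ unbiased},\ \E\epsilon\le\ell\Big\},\qquad
w(\tau)=\inf_{\ell>0}\{W(\ell)+\tau\ell\}.
\]
\end{definition}

The function $W$ is nonincreasing, and it is convex because randomizers can be mixed. We may round $\epsilon$ up to a fine grid and round $Z$ at random without bias. Hence the infimum defining $w$ can be restricted to \emph{finite} randomizers, which take finitely many values.

Put $c(\epsilon)=\coth(\epsilon/2)$. The function $\epsilon c(\epsilon)^2$ is minimized at the positive root $\epsilon_*$ of $\sinh\epsilon=2\epsilon$ (Appendix \ref{app:exact}). We have
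\[
\epsilon_*\approx2.1773,\qquad \kappa:=\epsilon_*c(\epsilon_*)^2\approx3.4330,
\]
and consequently
\begin{equation}\label{eq:tanh}
\tanh^2(\epsilon/2)\le\min\{\epsilon,\kappa\}/\kappa\qquad(\epsilon\ge0).
\end{equation}

A \emph{dithered randomizer} (cf. \cite{park}) is given by positive, even, continuous functions $f(t)$ and $\epsilon(t)$ on $[-1,1]$ with $\int f\le1$. With probability $1-\int f$, the level and the output are $0$. Otherwise FC draws a threshold $t$ from the sub-probability density $f$, and the level is $\epsilon(t)$. The PU sends the bit $Y=\sgn(x-t)$, flipped with probability $1/(1+e^{\epsilon(t)})$. The output is
\[
Z=t+\frac{c(\epsilon(t))}{2f(t)}\,Y .
\]
We have $\E[Y\mid t]=\sgn(x-t)/c(\epsilon(t))$ and
\begin{equation}\label{eq:sgn}
\int_{-1}^1\sgn(x-t)\,dt=2x,\qquad \int_{-1}^1t\sgn(x-t)\,dt=x^2-1 .
\end{equation}
So the randomizer is unbiased, and for every $x$,
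\begin{equation}\label{eq:var}
\Var_xZ=\int_{-1}^1\Big(\frac{c(\epsilon(t))^2}{4f(t)}+t^2f(t)\Big)dt-1 .
\end{equation}

\begin{lemma}\label{lem:sand}
For all $\ell>0$, $W(\ell)\ge\kappa/\ell-1$. For $\ell\le\epsilon_*$, $W(\ell)\le\kappa/\ell-1+\ell/(3\epsilon_*)$.
\end{lemma}

\begin{proof}
For the upper bound, take $\epsilon(t)=\epsilon_*$ and $f=\ell/(2\epsilon_*)$ in \eqref{eq:var}. We call this the \emph{uniform dither}. For the lower bound, let the input $X$ be uniform on $\{\pm1\}$ and put $m=\E[X\mid\epsilon,Z]$. Privacy gives $|m|\le\tanh(\epsilon/2)$. Unbiasedness and \eqref{eq:tanh} give $1=(\E[mZ])^2\le(\ell/\kappa)\E Z^2$.
\end{proof}

When privacy is expensive, the trade-off can be solved exactly.

\begin{lemma}\label{lem:exact}
For $\tau\ge90$,
\begin{equation}\label{eq:w}
w(\tau)=\int_{-1}^1\min_{\epsilon>0}\Big\{\coth(\epsilon/2)\sqrt{\tau\epsilon+t^2}\Big\}\,dt-1 .
\end{equation}
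The minimizer $\epsilon_\tau(t)$ is unique, is continuous in $(\tau,t)$, and lies in $[\epsilon_*,2.2)$. The value $w(\tau)$ is attained by the dithered randomizer $\mathcal D_\tau$ with levels $\epsilon_\tau(t)$, whose density and mean level are
\[
f_\tau(t)=\frac{c(\epsilon_\tau(t))}{2\sqrt{\tau\epsilon_\tau(t)+t^2}},\qquad
\ell(\tau)=\int_{-1}^1\epsilon_\tau(t)f_\tau(t)\,dt .
\]
\end{lemma}

The proof is in Appendix \ref{app:exact}. The next lemma, proved in Appendix \ref{app:large}, covers cheap privacy.

\begin{lemma}\label{lem:large}
Let $t_0\in(1.14,1.15)$ solve $18t^2\cot t=9t+\sin t\cos t$. As $\ell\to\infty$,
\[
W(\ell)=(\kappa_\infty+o(1))e^{-2\ell/3},\qquad
\kappa_\infty=\frac{3t_0-\sin t_0\cos t_0}{2(3t_0)^{1/3}\sin^2t_0}\approx1.222 .
\]
An explicit randomizer with deterministic level $\ell$ attains this.
\end{lemma}

\section{Incentive Mechanism Design: Lottery Contracts}\label{sec:design}

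\subsection{Contract Formulation}

There are $\lambda_i\ge1$ PUs of type $\theta_i$, where $\theta_1<\dots<\theta_k$ lie in a fixed interval $[\underline\theta,\overline\theta]\subset(0,\infty)$. Unless stated otherwise, $k$, the types and their counts may vary arbitrarily with $n$. A quantity indexed by types is also indexed by PUs in the obvious way. The budget per PU is $b=B/n$.

\begin{definition}[Mechanism]
A contract item is a distribution of a level and a payment, with finite means $(\ell_i,p_i)$. A PU who signs it receives a draw from this distribution, whatever the others sign. The draws are independent of the readings and satisfy
\begin{equation}\label{eq:cov}
\Cov(\min\{\epsilon_u,K\},\min\{\epsilon_v,K\})\le0\qquad(u\ne v,\ K>0).
\end{equation}
A mechanism consists of one item per type, a rule for the draws, a protocol and an estimator.
\end{definition}

Condition \eqref{eq:cov} holds for deterministic contracts, for independent lotteries and for sampling without replacement.

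\begin{problem}\label{prob:full}
Minimize $\alpha$ over $(\alpha,\delta)$-accurate mechanisms that are \emph{feasible}, meaning that they satisfy
\begin{align*}
&\textstyle\sum_i\lambda_ip_i\le B &&\text{(budget)},\\
&p_i-\theta_i\ell_i\ge0\quad\text{for all }i&&\text{(individual rationality, IR)},\\
&p_i-\theta_i\ell_i\ge p_j-\theta_i\ell_j\quad\text{for all }i,j&&\text{(incentive compatibility, IC)}.
\end{align*}
\end{problem}

Let $\alpha^*$ be the infimum in Problem \ref{prob:full}, and let $\MSE^*$ be the infimum of the MSE over feasible mechanisms. We reduce both to the following convex program, for suitable unit costs $\varphi_i$.

\begin{problem}\label{prob:red}
$R(b)=\min\{\av{W(\ell)}:\ \ell_i>0,\ \av{\varphi\ell}\le b\}$.
\end{problem}

Throughout, $N$ is a standard normal variable, $\delta$ is fixed, and $\Pr[|N|\le z_\delta]=\delta$.

\subsection{Optimal Contract Design under Complete Information}

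If FC knows every PU's type, the IC constraints are dropped.

\begin{theorem}\label{thm:complete}
Under complete information, let $\varphi_i=\theta_i$. If $B\to\infty$ and $B=O(n)$, then
\begin{equation}\label{eq:main}
\alpha^*=(1+o(1))\,z_\delta\sqrt{R(b)/n},\qquad \MSE^*=(1+o(1))\,R(b)/n .
\end{equation}
\end{theorem}

This is proved together with Theorem \ref{thm:main} in Appendices \ref{app:lower} and \ref{app:upper}.

\subsection{Optimal Contract Design under Incomplete Information}

Let $n_i=\lambda_1+\dots+\lambda_i$ and $n_0=0$. Let $\overline C$ be the greatest convex minorant of the points $(0,0)$ and $(n_i,n_i\theta_i)$. The \emph{ironed cost} $\varphi_i$ is its slope on $[n_{i-1},n_i]$. Thus $\theta_1=\varphi_1\le\dots\le\varphi_k$ and $\av\varphi=\theta_k$. The following is Myerson's reduction \cite{myerson} in our setting.

\begin{lemma}\label{lem:iron}
Every feasible mechanism has $\av{\varphi\ell}\le b$. Conversely, let $\ell_i>0$ be a nonincreasing function of $\varphi_i$, and put $\ell_{k+1}=0$. Then the payments
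\begin{equation}\label{eq:pay}
p_i=\sum_{j\ge i}\theta_j(\ell_j-\ell_{j+1})
\end{equation}
satisfy IR and IC, with $\av p=\av{\varphi\ell}$ and $\theta_i\le p_i/\ell_i\le\theta_k$.
\end{lemma}

\begin{proof}
Adding the two IC constraints between a pair of types shows that $\ell_i$ is nonincreasing. IR for type $k$ and the constraints $p_i\ge p_{i+1}+\theta_i(\ell_i-\ell_{i+1})$ show that $p_i$ is at least the right side of \eqref{eq:pay}. Hence
\[
\sum_i\lambda_ip_i\ge\sum_jn_j\theta_j(\ell_j-\ell_{j+1})\ge\sum_j\overline C(n_j)(\ell_j-\ell_{j+1})=\sum_i\lambda_i\varphi_i\ell_i .
\]
In the converse, $\ell$ drops only at vertices of $\overline C$, so both inequalities are equalities. The utility of type $\theta$ from item $i$ is $\sum_{j\ge i}(\theta_j-\theta)(\ell_j-\ell_{j+1})$. It is maximal and nonnegative at the first $i$ with $\theta_i\ge\theta$. Finally, $p_i/\ell_i$ is a weighted average of $\theta_i,\dots,\theta_k$.
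\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Under incomplete information, let $\varphi$ be the ironed costs and let $A=\av{\sqrt\varphi}$.

\emph{(a) Closed-form contract.} Suppose $b\le0.19\sqrt{\theta_1}A$. There is $\mu\ge90/\theta_1$ with $\av{\varphi\,\ell(\mu\varphi)}=b$. Offer type $i$ the randomizer $\mathcal D_{\mu\varphi_i}$ and the payment \eqref{eq:pay}, where $\ell_i=\ell(\mu\varphi_i)$. Draw the lotteries independently and output $\hat s=\av Z$. This mechanism is feasible. For all readings, $\E(\hat s-s)^2=R(b)/n$, and
\[
R(b)=\sum_{i=1}^k\frac{\lambda_i}n\int_{-1}^1\min_{\epsilon>0}\Big\{\coth(\epsilon/2)\sqrt{\mu\varphi_i\epsilon+t^2}\Big\}dt-1-\mu b .
\]

\emph{(b) Optimality.} If $B\to\infty$ and $B=O(n)$, then \eqref{eq:main} holds. The mechanism in (a) attains both asymptotic values whenever it applies. For all $B=O(n)$, both are also attained by a one-round mechanism in which, for every outcome of the lotteries, the total payment is at most $B$ and every PU has nonnegative utility.

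\emph{(c) Large budgets.} Fix the types and their proportions, and let $b\to\infty$ with $n$ arbitrary. Put $H=\av{\varphi\ln\varphi}/\theta_k$. Then
\[
\MSE^*=(1+o(1))\,\frac{\kappa_\infty\theta_k}{n}\exp\Big(-\frac{2b}{3\theta_k}-H\Big).
\]
This is attained by the deterministic levels $\ell_i=b/\theta_k+\frac32(H-\ln\varphi_i)$, the payments \eqref{eq:pay} and the randomizer of Lemma \ref{lem:large}.
\end{theorem}

A simpler menu is nearly optimal over a much wider range than (a). Suppose $b\le\epsilon_*\sqrt{\theta_1}A$, and use the uniform dither with $\ell_i=b/(A\sqrt{\varphi_i})$. We call this the \emph{square-root menu}. By Cauchy--Schwarz, every allocation in Problem \ref{prob:red} has $\av{1/\ell}\ge A^2/b$. Lemma \ref{lem:sand} therefore gives
\begin{equation}\label{eq:sqrt}
\frac{\kappa A^2}b-1\le R(b)\le\frac{\kappa A^2}b-1+\frac{b\av{\varphi^{-1/2}}}{3\epsilon_*A}.
\end{equation}
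The right side is exactly $n$ times the MSE of the square-root menu.

\begin{observation}
If $B\to\infty$ and $B=o(n)$, then \eqref{eq:main} and \eqref{eq:sqrt} give
\[
\alpha^*=(1+o(1))\,z_\delta A\sqrt{\kappa/B}.
\]
When no ironing is needed, REAP has $n\cdot\MSE=8\av{\varphi^{2/3}}^3/b^2$ and guarantees $\alpha=\sqrt{8n\av{\varphi^{2/3}}^3/(1-\delta)}\,/B$. This guarantee exceeds the optimum by a factor of order $\sqrt{n/B}$.
\end{observation}

Ironing cannot be omitted. For $\theta=(1,2,3)$ and $\lambda=(100,10,190)$, the formula of \cite{reap} uses the unironed costs $(1,12,68/19)$. It gives $\epsilon_2<\epsilon_3$, which violates IC. The ironed costs are $(1,4,4)$.

\subsection{Discussions on Practical Implementation}

In Theorem \ref{thm:main}(a), a selected PU receives a threshold and returns one bit. The other PUs send nothing. We claim no privacy amplification from sampling, since FC knows who was selected. As in \cite{reap}, the device is assumed to run the agreed randomizer. The privacy guarantee covers the reading and not the choice of item; see \cite{gr,nvx} for the obstacles to protecting that choice.

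Some condition such as \eqref{eq:cov} is needed for the formula for $\alpha^*$. Without it, FC could cancel the whole campaign with probability $(1-\delta)/2$, and otherwise spend $2B/(1+\delta)$ at confidence $2\delta/(1+\delta)$. By Lemma \ref{lem:large}, this gamble would beat \eqref{eq:main} for a single type and a large fixed $b$.

\section{Generalization to the Continuous Case}\label{sec:cont}

Let $F$ be a distribution function with a positive continuous density on $[\underline\theta,\overline\theta]$. Let $\varphi_F$ be the derivative of the greatest convex minorant of $yF^{-1}(y)$ on $[0,1]$, and put
\[
R_F(b)=\sup_{\mu>0}\Big\{\int_0^1w(\mu\varphi_F(y))\,dy-\mu b\Big\}.
\]

\begin{theorem}
Suppose the empirical distribution of types converges to $F$, $B\to\infty$ and $B=O(n)$. Then \eqref{eq:main} holds under incomplete information with $R_F$ in place of $R$. To attain it, FC needs to know only $F$, $n$ and $B$.
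\end{theorem}

\begin{proof}
View the ironed costs as a step function $\varphi^{(n)}$ on $[0,1]$. The quantile functions converge uniformly, and hence so do the rescaled convex minorants. Thus $\varphi^{(n)}\to\varphi_F$ almost everywhere. The integrals converge to $\overline\theta=\int\varphi_F$, so the convergence also holds in $L^1$.

By \eqref{eq:dual} in Appendix \ref{app:lower}, $R$ is given by the formula for $R_F$ with $\varphi^{(n)}$ in place of $\varphi_F$. By \eqref{eq:basic}, both suprema can be restricted to $\mu=O(b^{-2})$. Since $w$ is concave, nonnegative and nondecreasing, \eqref{eq:basic} also gives $|w(\tau)-w(\tau')|=O(|\tau-\tau'|^{1/2})$. Therefore
\[
|R(b)-R_F(b)|=O\big(\|\varphi^{(n)}-\varphi_F\|_1^{1/2}/b\big)=o(R(b)).
\]

For the last claim, apply the block construction of Appendix \ref{app:upper} to a fixed fine discretization of $F$ in which types are rounded up. By the proof of Lemma \ref{lem:iron}, each PU signs the item of her rounded type. The proportions signing the finitely many items converge to those assumed, and the slack in the budget absorbs the difference. The estimate above shows that the loss vanishes as the discretization is refined.
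\end{proof}

\section{Numerical Studies}\label{sec:num}

We take $n=200$ and types uniform on $[5,15]$, as in the parameter table of \cite{reap}. Averages are computed in the continuum, where $\varphi=2\theta-5$, $A^2\approx14.394$ and $\av{\varphi^{2/3}}^3\approx213.18$. Table \ref{tab} evaluates formulas and involves no simulation.

The third column shows how far better noise alone can go. By the proof of Lemma \ref{lem:sand}, an unbiased $\epsilon$-private report has worst-case variance at least $c(\epsilon)^2-1\ge4/\epsilon^2-1/3$. By H\"older's inequality, any deterministic contract that averages independent unbiased reports has $n\cdot\MSE\ge4\av{\varphi^{2/3}}^3/b^2-1/3$. This covers the randomizers of \cite{park,baek}.

\begin{table}[ht]
\caption{Values of $n\cdot\MSE$}\label{tab}
\centering
\begin{tabular}{|r|r|r|r|r|}\hline
$B$ & REAP & Deterministic levels, at least & Square-root menu, at most & $R(b)$, at least\\\hline
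250 & 1091.5 & 545.4 & 38.55 & 38.53\\
500 & 272.9 & 136.1 & 18.80 & 18.76\\
750 & 121.3 & 60.3 & 12.22 & 12.17\\
1000 & 68.2 & 33.7 & 8.94 & 8.88\\\hline
\end{tabular}
\end{table}

For the budgets $500$ to $1000$ used in \cite{reap}, the square-root menu divides the MSE of REAP by a factor between about $7.6$ and $14.5$. It is within $0.7\%$ of $R(b)/n$.

\section{Conclusion}\label{sec:con}

We determined the asymptotically best accuracy that a budget can buy from locally private users. With a small budget per user, FC should buy nearly the same level from every selected PU and screen types through the probability of selection. With a large budget, it should query everyone, at levels that decrease logarithmically in the ironed cost. A closed form for intermediate budgets remains open, as does the optimal $(\alpha,\delta)$-accuracy when $B/n\to\infty$.

\appendices

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

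\emph{Step 1: the minimizer.} Let $\rho(\epsilon)=\epsilon c(\epsilon)^2$. With $y=\epsilon/2$ we have $\rho=2y+2y/\sinh^2y$, and
\[
(y/\sinh^2y)''=\frac{y(6\coth^2y-2)-4\coth y}{\sinh^2y}\ge\frac{4\coth y\,(y\coth y-1)}{\sinh^2y}>0 .
\]
So $\rho$ is strictly convex, and $\rho'=c^2(1-2\epsilon/\sinh\epsilon)$ increases from $0$ to $1$ on $[\epsilon_*,\infty)$. Define
\[
\Gamma(m)=\inf_{\epsilon>0}\sqrt{\tau\epsilon\,(c(\epsilon)^2-m^2)},\qquad |m|\le1 .
\]
This function is even, concave and continuous, with $\Gamma(\pm1)=0$ and $\Gamma^2\le\tau\kappa$. For $|m|<1$ the infimum is attained only at the solution $\epsilon_m$ of $\rho'(\epsilon)=m^2$. The derivative $-\Gamma'(m)=\tau\epsilon_mm/\Gamma(m)$ increases strictly from $-\infty$ to $\infty$. Let $m(t)$ be its inverse.

For every $\epsilon>0$, Cauchy--Schwarz gives
\[
\Gamma(m)+tm\le\sqrt{\tau\epsilon}\sqrt{c(\epsilon)^2-m^2}+tm\le c(\epsilon)\sqrt{\tau\epsilon+t^2}.
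\]
At $m=m(t)$, equality holds throughout exactly when $\epsilon=\epsilon_{m(t)}$. Hence $\epsilon_\tau(t)=\epsilon_{m(t)}$, which is continuous in $(\tau,t)$, and the integrand in \eqref{eq:w} equals $\Gamma(m(t))+tm(t)$. The equality case also gives $m(t)=2tf_\tau(t)$. Since $\epsilon_\tau\ge\epsilon_*$,
\[
2f_\tau\le c(\epsilon_*)/\sqrt{90\,\epsilon_*}<0.09 .
\]
Thus $\int f_\tau<1$ and $q:=m(1)<0.09$. As $\rho'(2.2)>0.012>q^2$, we get $\epsilon_\tau<2.2$. By \eqref{eq:var}, the value of $\Var_xZ+\tau\E\epsilon$ for $\mathcal D_\tau$ is the right side of \eqref{eq:w}. It remains to prove the lower bound.

\emph{Step 2: a prior.} Let $M$ be uniform on $(-1,1)$, let $U=-\Gamma'(M)$, and let $X$ be $U$ clipped to $[-1,1]$. Put $h(X)=\E[U\mid X]$. Then $\Pr[X=1]=\Pr[X=-1]=(1-q)/2$, and
\[
h(x)=x\quad(|x|<1),\qquad h(\pm1)=\pm\Gamma(q)/(1-q).
\]
We claim that, for every $\epsilon\ge0$, every finite-valued $\epsilon$-private output $Z$ satisfies
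\begin{equation}\label{eq:info}
\E\big(\E[h(X)\mid Z]\big)^2\le\tau\epsilon .
\end{equation}
This implies $\E Z^2+\tau\epsilon\ge2\E[Zh(X)]$. Averaging over the level of a finite unbiased randomizer gives
\[
\E(Z-X)^2+\tau\E\epsilon\ge2\E[XU]-\E X^2 .
\]
For $|t|<1$ we have $\E[U\sgn(X-t)]=\Gamma(m(t))$ and $\E\sgn(X-t)=-m(t)$. By \eqref{eq:sgn}, the right side above equals $\int_{-1}^1(\Gamma(m(t))+tm(t))\,dt-1$, as required.

\emph{Step 3: proof of \eqref{eq:info}.} For $\epsilon=0$ the left side is $(\E h)^2=0$. For $\epsilon\ge4$ it is at most $\E h^2\le\tau\kappa/0.91+0.09<4\tau$.

Let $0<\epsilon<4$. Put $v=e^\epsilon-1$, $c=c(\epsilon)=1+2/v$ and $r=\min\{1,1/(0.09v)\}$. We show that each nonzero likelihood $L(x)=\Pr_x[Z=z]$ satisfies
\begin{equation}\label{eq:cert}
\frac{(\E[h(X)L(X)])^2}{\E L(X)}\le\tau\epsilon\Big[\frac{1+r}2\big(L(1)+L(-1)\big)-r\,\E L(X)\Big].
\end{equation}
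Summing over $z$ then gives \eqref{eq:info}.

Both sides are homogeneous in $L$, the left side is convex, and the right side is linear. After scaling, $1\le L\le1+v$, so $L$ is an average of functions $1+v\mathbf 1_S$. It suffices to treat these. Put $m=1-2\Pr[X\in S]$, so that $\E L=\frac v2(c-m)$. Since $U$ is an odd increasing function of $M$,
\[
|\E[h(X)\mathbf 1_S(X)]|\le\E[U\mathbf 1\{M>m\}]=\Gamma(m)/2 .
\]
The left side of \eqref{eq:cert} is therefore at most
\begin{equation}\label{eq:lhs}
\frac v2\,\frac{\Gamma(m)^2}{c-m}\le\tau\epsilon\,\frac v2(c+m).
\end{equation}

If $S$ contains both endpoints $\pm1$, the bracket in \eqref{eq:cert} is at least $1+v=\frac v2(c+1)$, which suffices.

If $S$ contains exactly one endpoint, then $|m|\le q$ and the bracket equals $\frac v2(c+rm)$. This suffices if $r=1$ or $m\le0$. Otherwise, by the first expression in \eqref{eq:lhs} and $\Gamma^2\le\tau\kappa$, it is enough to show $\epsilon(c-m)(c+rm)\ge\kappa$. The left side decreases in $m\ge0$, and at $m=0.09$ it equals
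\[
J(\epsilon)=\epsilon\,(0.91+2/v)(1+3/v).
\]
The functions $\epsilon/v$ and $1/v$ are positive, decreasing and convex in $\epsilon$, so $J$ is convex. To four decimals, its values at $\ln12$, $\ln13$ and $\ln14$ are $3.4530$, $3.4520$ and $3.4554$. Its minimum thus lies in $[\ln12,\ln14]$, and extending the two chords gives $J>3.44>\kappa$.

If $S$ contains neither endpoint, put $a=\Pr[X\in S]\le q$. On $(-1,1)$ we have $|h|\le1$, and $\E[h(X)\mathbf 1\{|X|<1\}]=0$. Hence $|\E[h\mathbf 1_S]|\le\min\{a,q-a\}$. The left side of \eqref{eq:cert} is at most
\[
\frac{v^2a(0.09-a)}{1+va}\le v(0.09-a).
\]
The bracket is $1-rva\ge(0.09-a)/0.09$. So it is enough that $0.09v\le\tau\epsilon$, which holds because $v\le14\epsilon$ for $\epsilon\le4$. \hfill$\square$

\section{Proof of Lemma \ref{lem:large}}\label{app:large}

The equation for $t_0$ has a root in $(1.14,1.15)$ by a change of sign. Put $a=1/\sin t_0>1$ and
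\[
r(x)=(3t_0)^{1/3}\sqrt{a^2-x^2},\qquad \sigma^2=a^2(3t_0\cot t_0-1)>0,\qquad \pi(x)=\frac{3(x^2+\sigma^2)}{4r(x)^3}.
\]
The substitution $z=a\sin y$ gives
\begin{equation}\label{eq:equal}
\frac{r(x)^2}3+\int_{-1}^1\frac{(z-x)^2}{2r(z)}\,dz=\kappa_\infty\qquad(|x|\le1).
\end{equation}
For $j=0,1,2$, the integrals $\int_0^t\sin^{2j}y\,\cos^{-2}y\,dy$ equal $\tan t$, $\tan t-t$ and $\tan t-\frac32t+\frac12\sin t\cos t$. The same substitution then shows that $\pi$ is a probability density on $[-1,1]$. It also shows that the equation for $t_0$ is equivalent to $\int x^2\pi=\sigma^2$. Integrating \eqref{eq:equal} against $\pi$ now gives $\int r^2\pi=\kappa_\infty$.

Below, $\Delta=e^{-\epsilon/3}$, and error terms are uniform as $\epsilon\to\infty$.

\emph{Upper bound.} Let $g=\Delta^2/(2r)$ on $I=[-1-\sqrt\Delta,1+\sqrt\Delta]$. For $|y|\le1+\sqrt\Delta/2$, let $Q_y$ have density $e^\epsilon g$ on an interval centered at $y$, and density $g$ on the rest of $I$. Choose the half-width of the interval to make the total mass $1$. This half-width is continuous in $y$ and equals $(1+o(1))\Delta r(y)$.

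The family $(Q_y)$ is $\epsilon$-private. The mean of $Q_y$ is continuous in $y$ and equals $y+o(\Delta)$. On input $x$, report a sample from $Q_y$, for the least $y$ at which the mean is $x$. The interval contributes $(1+o(1))\Delta^2r(x)^2/3$ to the variance, and the rest contributes $\Delta^2$ times the integral in \eqref{eq:equal}, up to $o(\Delta^2)$. The variance is thus $(\kappa_\infty+o(1))\Delta^2$.

\emph{Lower bound.} Let $X\sim\pi$. Let $D(\epsilon)$ be the infimum of $\E(Z-X)^2$ over all $\epsilon$-private $Z$, biased or not. We may take $Z$ finite-valued in $[-1,1]$. Fix $\eta\in(0,1)$ and put $\chi=(1-\eta)\Delta^2r^2$. Scale the likelihood $L$ of an output $z$ so that $1\le L\le e^\epsilon$. By uniform continuity of $r$ and $\pi$,
\begin{align*}
\E\big[L(X)\big((z-X)^2-\chi(X)\big)\big]
&\ge z^2+\sigma^2-\E\chi(X)-e^\epsilon\,\E\big(\chi(X)-(z-X)^2\big)_+\\
&\ge z^2+\sigma^2-\tfrac43(1-\eta)^{3/2}\pi(z)r(z)^3-o(1).
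\end{align*}
By the definition of $\pi$, this is positive for all large $\epsilon$. Undoing the scaling and summing over $z$ gives $D(\epsilon)\ge\E\chi(X)=(1-\eta)\kappa_\infty e^{-2\epsilon/3}$ for large $\epsilon$.

Since $D$ is nonincreasing, it is bounded below by a positive constant on the remaining bounded range. So for all large $\ell$, the tangent at $\ell$ to the exponential lies below $D$ everywhere:
\begin{equation}\label{eq:tangent}
D(\epsilon)\ge(1-\eta)\kappa_\infty e^{-2\ell/3}\Big(1+\tfrac23(\ell-\epsilon)\Big)\qquad(\epsilon\ge0).
\end{equation}
Averaging over the level gives $W(\ell)\ge(1-\eta)\kappa_\infty e^{-2\ell/3}$. \hfill$\square$

\section{Proof of the Lower Bounds in Theorems \ref{thm:complete} and \ref{thm:main}(b)}\label{app:lower}

\subsection{Preliminaries}

In both information scenarios, $\varphi_u\ge\underline\theta$ and $\av\varphi\le\overline\theta$, and every feasible mechanism has $\av{\varphi\ell}\le b$. By Lemmas \ref{lem:sand} and \ref{lem:large} and Jensen's inequality, there is an absolute constant $C$ such that
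\begin{equation}\label{eq:basic}
0<W(\ell)\le C/\ell,\qquad w(\tau)\le2\sqrt{C\tau},\qquad W(b/\underline\theta)\le R(b)\le W(b/\overline\theta).
\end{equation}
In particular, $R(b)\asymp1/b$ for bounded $b$. The function $R$ is convex and decreases to $0$. If $-\mu$ is a subgradient at $b$, Lagrange duality gives
\begin{equation}\label{eq:dual}
R(b)=\av{w(\mu\varphi)}-\mu b=\max_{\mu'>0}\{\av{w(\mu'\varphi)}-\mu'b\},\qquad 0<\mu\le2R(b/2)/b=O(b^{-2}).
\end{equation}

Put $\sigma_n^2=R(b)/n$. Let $\Lambda\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. We prove that every sequence of feasible mechanisms satisfies
\begin{equation}\label{eq:lam}
\liminf\ \sup_x\E_x\Lambda\big((\hat s-s)/\sigma_n\big)\ge\E\Lambda(N).
\end{equation}
Both lower bounds follow by approximating $\mathbf 1\{|y|>a\}$ and $y^2$ from below. Passing to a subsequence, we assume that the supremum in \eqref{eq:lam} converges to a number $r$, and that $b$ converges.

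Suppose the readings are restricted to finite sets. Write the density of the transcript as a product over messages, and group the factors by sender. This gives a density $\prod_uL_u(x_u;T)$ with respect to a measure that does not depend on the readings. Privacy gives $\max L_u\le e^{\epsilon_u}\min L_u$ almost surely. Hence, under a product prior $\bigotimes\pi_u$ of full support, the posterior is a product $\bigotimes\nu_u$ with $\nu_u\in\mathcal K_{\epsilon_u}(\pi_u)$. Here $\mathcal K_\epsilon(\pi)$ is the convex set of distributions $\nu$ with $\max(\nu/\pi)\le e^\epsilon\min(\nu/\pi)$. We write $\nu(g)$ for the mean of $g$ under $\nu$.

\subsection{The Case $b\to0$}

By \eqref{eq:sqrt}, $\sigma_n=(1+o(1))A\sqrt{\kappa/B}$. Put $a_u=\min\{\sqrt{\varphi_u},B^{1/4}\}$ and $\beta_u=a_u\sqrt{\kappa/B}$. Then $\max_u\beta_u\to0$ and $0\le A-\av a\le\overline\theta B^{-1/4}$.

Fix $K>1$ and $\eta>0$. Draw $t$ uniformly from $[-K^2,K^2]$. Given $t$, draw independent readings in $\{\pm1\}$ with means $t\beta_u$. Since $1/n=o(\sigma_n^2)$, we have $s/\sigma_n=t+o_P(1)$.

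The posterior density $f$ of $t$ is proportional to $\prod_u(1+t\beta_um_u)$, where
\[
m_u=\frac{L_u(1;T)-L_u(-1;T)}{L_u(1;T)+L_u(-1;T)},\qquad |m_u|\le\tanh(\epsilon_u/2).
\]
By \eqref{eq:tanh}, $-(\ln f)''\le(1+o(1))I_n$, where $I_n=B^{-1}\sum_ua_u^2\min\{\epsilon_u,\kappa\}$. The budget gives $\E I_n\le1$, and \eqref{eq:cov} gives
\[
\Var I_n\le\kappa B^{-2}\sum_ua_u^4\ell_u\le\kappa B^{-1/2}.
\]
So $(\ln f)''\ge-(1+\eta)$ on the whole interval, with probability tending to $1$.

Let $\hat t$ be $\hat s/\sigma_n$ clipped to $[-K^2+K,K^2-K]$. Clipping can increase the distance to $t$ only if $t$ lies outside this interval, which has probability $1/K$. When $(\ln f)''\ge-(1+\eta)$, the function
\[
y\mapsto e^{(1+\eta)y^2/2}\big(f(\hat t+y)+f(\hat t-y)\big)
\]
is even and convex on $[-K,K]$, hence nondecreasing on $[0,K]$. The posterior law of $|t-\hat t|$ then stochastically dominates the law of $|N|/\sqrt{1+\eta}$ conditioned to be at most $K$. Since $\Lambda$ is bounded and uniformly continuous, \eqref{eq:lam} follows on letting $n\to\infty$, then $K\to\infty$, then $\eta\to0$.

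\subsection{The Case $b\to b_\infty>0$}

We first construct a prior for one PU that works against all levels simultaneously.

\begin{lemma}\label{lem:prior}
Let $\tau,\eta>0$. There are a finite set $\mathcal X\subset[-1,1]$, a distribution $\pi$ of full support on it, and a function $g$ with $\pi(g)=0$, such that the following holds for $h(x)=x+g(x)$ and every large enough $K$. There is a family $(\chi_\epsilon)_{\epsilon\ge0}$, consisting of finitely many distinct functions on $\mathcal X$, with
\begin{align*}
\Var_\nu h&\ge\nu(\chi_\epsilon)\quad\text{for all }\nu\in\mathcal K_\epsilon(\pi),\\
\pi(\chi_\epsilon)&\ge w(\tau)-\eta+\pi(g^2)-\tau\min\{\epsilon,K\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal X$ be a grid containing $\pm1$, with mesh $d$ such that $d^2/4\le\eta/3$. Random rounding of the input extends an unbiased randomizer from $\mathcal X$ to $[-1,1]$ and adds at most $\eta/3$ to its worst-case variance. So each vector $(\Var_xZ+\tau\E\epsilon)_{x\in\mathcal X}$ of a finite unbiased randomizer on $\mathcal X$ has a coordinate at least $w(\tau)-\eta/3$. These vectors are nonnegative and form a convex set. Separation gives a distribution under which all of them have mean at least $w(\tau)-\eta/3$. Mixing in a little of the uniform distribution gives $\pi$ of full support such that, for $X\sim\pi$,
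\[
\E(Z-X)^2+\tau\E\epsilon\ge w':=w(\tau)-2\eta/3 .
\]

Now take the infimum of the left side over finite randomizers with a prescribed bias vector $(\E_xZ-x)_{x\in\mathcal X}$. This is a convex function of the bias vector. It is finite everywhere, because randomized response on $\mathcal X$ has an invertible transition matrix. Write a subgradient at $0$ as $(2\pi(x)g(x))_x$. Every finite randomizer then satisfies $\E(Z-X)^2+\tau\E\epsilon\ge w'+2\E[g(X)(Z-X)]$, that is,
\begin{equation}\label{eq:shift}
\E(Z-h(X))^2+\tau\E\epsilon\ge w'+\pi(g^2).
\end{equation}
We may center $g$, since $Z$ can be shifted by a constant and centering lowers the right side.

Fix $\epsilon>0$, and let $\pi=\sum_ja_j\nu_j$ be a finite convex combination with $\nu_j\in\mathcal K_\epsilon(\pi)$. The channel that outputs $j$ with probability $a_j\nu_j(x)/\pi(x)$ is $\epsilon$-private. Taking $Z=\nu_j(h)$ in \eqref{eq:shift} gives
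\[
\sum_ja_j\Var_{\nu_j}h\ge w'+\pi(g^2)-\tau\epsilon .
\]
This bounds from below, at $\pi$, the convex envelope of $\nu\mapsto\Var_\nu h$ on $\mathcal K_\epsilon(\pi)$. As $\pi$ is a relative interior point, the envelope has a supporting affine function $\nu\mapsto\nu(\chi)$ there.

For $0\le\epsilon<K$, let $\chi_\epsilon$ be this function for the level obtained by rounding $\epsilon$ up to a positive multiple of $\eta/(3\tau)$. For $\epsilon\ge K$, let $\chi_\epsilon=0$. This is valid once $\tau K\ge w(\tau)+\pi(g^2)$.
\end{proof}

\emph{Step 1: the prior.} Pass to a subsequence with $R(b)\to R_\infty>0$, and fix $0<\eta<R_\infty/3$. The multiplier $\mu$ in \eqref{eq:dual} is bounded. For $\zeta>0$, put $\tau_u=\min\{1/\zeta,\ \zeta\lceil\mu\varphi_u/\zeta\rceil\}$. By the budget constraint and \eqref{eq:basic},
\[
\av{\tau\ell}\le\mu b+\zeta b/\underline\theta,\qquad \av{w(\tau)}\ge\av{w(\mu\varphi)}-2\mu\overline\theta\sqrt{C\zeta}.
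\]
Fix $\zeta$ so small that $\av{w(\tau)-\tau\ell}\ge R_\infty-\eta$ for large $n$. The $\tau_u$ lie in a finite set that does not depend on $n$. Apply Lemma \ref{lem:prior} to each of its elements with a common $K$, and draw the readings $X_u\sim\pi_u$ independently. All the functions $g_u$ and $\chi_{u,\epsilon}$ are uniformly bounded. We may assume $\av{\pi_u(g_u^2)}\to V$.

\emph{Step 2: the posterior covariance.} Let
\[
S_n=n^{-1/2}\sum_uX_u,\qquad G_n=n^{-1/2}\sum_ug_u(X_u),
\]
and let $\Sigma^n$ be their covariance matrix given $T$. Since the posterior is a product,
\[
\Sigma^n_{11}+2\Sigma^n_{12}+\Sigma^n_{22}=\av{\Var_{\nu_u}h_u}\ge\E\big[\av{\chi_{u,\epsilon_u}(X_u)}\,\big|\,T\big].
\]
The levels are independent of the readings. Hence $\av{\chi_{u,\epsilon_u}(X_u)}$ is within $O(n^{-1/2})$ in $L^2$ of $\av{\pi_u(\chi_{u,\epsilon_u})}$. The latter is a function of $T$, so conditioning on $T$ preserves this bound. By \eqref{eq:cov}, $\av{\tau_u\min\{\epsilon_u,K\}}\le\av{\tau\ell}+o_P(1)$. The same conditioning argument applies to $\av{g_u(X_u)^2}$. We obtain
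\begin{equation}\label{eq:Sigma}
\Sigma^n_{11}+2\Sigma^n_{12}+\Sigma^n_{22}\ge R_\infty+V-2\eta-o_P(1),\qquad \Sigma^n_{22}\le V+o_P(1).
\end{equation}

\emph{Step 3: the limit.} Put
\[
D_n=\sqrt n\,\hat s-\E[S_n\mid T],\qquad M_n=\E[G_n\mid T],\qquad \xi^n=(S_n,G_n)-\E[(S_n,G_n)\mid T].
\]
Regard $D_n$ as an element of the compact space $[-\infty,\infty]$, to which $\Lambda$ extends continuously. Along a subsequence, $(D_n,M_n,\Sigma^n,\xi^n)$ converges in law to some $(D,M,\Sigma,\xi)$.

Given $T$, the vector $\xi^n$ is a sum of $n$ independent centered terms of size $O(n^{-1/2})$. Its conditional characteristic function at a fixed $y$ is $\exp(-y^\top\Sigma^ny/2)+O(n^{-1/2})$, uniformly in $T$. So, given $(D,M,\Sigma)$, the vector $\xi$ is centered Gaussian with covariance $\Sigma$. By the central limit theorem for $G_n$, the sum $M+\xi_2$ is centered Gaussian with variance $V$. The bounds \eqref{eq:Sigma} hold for $\Sigma$ almost surely, without the error terms.

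\emph{Step 4: reweighting.} The variable $G_n$ depends only on the readings. For every bounded continuous $\psi\ge0$, the definition of $r$ therefore gives, in the limit,
\[
\E\Big[\Lambda\big((D-\xi_1)/\sqrt{R_\infty}\big)\,\psi(M+\xi_2)\Big]\le r\,\E\psi(M+\xi_2).
\]
By monotone convergence, this extends to $\psi(y)=\exp\big(y^2/(2V+2\eta)\big)$, whose expectation is finite.

Reweight the limit law by this $\psi$ and normalize. Given $(D,M,\Sigma)$, the variable $\xi_1$ is still Gaussian. With $d=V+\eta-\Sigma_{22}>0$, its variance is
\[
\Sigma_{11}+\Sigma_{12}^2/d\ \ge\ \Sigma_{11}+2\Sigma_{12}-d\ \ge\ R_\infty-3\eta .
\]
A Gaussian gives an interval of fixed length the most mass when the interval is centered at its mean. Hence $r\ge\E\Lambda\big(\sqrt{1-3\eta/R_\infty}\,N\big)$. Letting $\eta\to0$ proves \eqref{eq:lam}. \hfill$\square$

\section{Proof of the Remaining Parts of Theorems \ref{thm:complete} and \ref{thm:main}}\label{app:upper}

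\subsection{The Closed-Form Contract}

The function $\ell(\tau)$ is continuous and tends to $0$ as $\tau\to\infty$. For $\tau\ge90$, using $\epsilon_\tau>2$,
\[
\ell(\tau)=\frac12\int_{-1}^1\sqrt{\frac{\epsilon_\tau c(\epsilon_\tau)^2}{\tau+t^2/\epsilon_\tau}}\,dt\ge\sqrt{\frac\kappa{\tau+1/2}}\ge\sqrt{3.4/\tau}.
\]
At $\mu=90/\theta_1$ this gives $\av{\varphi\,\ell(\mu\varphi)}>0.19\sqrt{\theta_1}A\ge b$. The required $\mu$ thus exists.

By Lemma \ref{lem:exact}, $\ell(\tau)$ minimizes $W(\ell)+\tau\ell$, and $\mathcal D_\tau$ has variance $W(\ell(\tau))$ at every input. The minimizing property makes $\ell(\tau)$ nonincreasing, so Lemma \ref{lem:iron} gives feasibility. Every allocation in Problem \ref{prob:red} satisfies $\av{W(\ell)}\ge\av{w(\mu\varphi)}-\mu b$, and ours gives equality. This proves (a).

Now let $B\to\infty$. Since $R(b)>0$, \eqref{eq:basic} gives $\mu=O(b^{-2})$. So both $|Z_u-x_u|$ and $\Var Z_u$ are $O(\sqrt{\varphi_u}/b)$, while the total variance is $nR(b)\asymp n/b$. For fixed $\eta>0$, the event $|Z_u-x_u|>\eta\sqrt{n/b}$ requires $\varphi_u=\Omega(B)$. As $\av\varphi\le\overline\theta$, such PUs have total variance $O(n/(b\sqrt B))=o(n/b)$. Lindeberg's theorem shows that $(\hat s-s)/\sigma_n$ converges in law to $N$ for every sequence of readings. The mechanism therefore attains \eqref{eq:main}.

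\subsection{All Budgets $B=O(n)$}

\emph{The menu.} We may assume that $b$ converges. Fix a small $\eta>0$ and take an optimizer of Problem \ref{prob:red} for budget $(1-2\eta)b$. Rearrange its values among the PUs in the order opposite to $\varphi$, and average over PUs with equal $\varphi$. This raises neither the cost nor the objective, and it makes $\ell$ a nonincreasing function of $\varphi$.

Round each $\ell_i$ up to a multiple of $\eta b/\overline\theta$ and cap it at $b/\eta$. By \eqref{eq:basic} and the bound on subgradients in \eqref{eq:dual},
\[
\av{\varphi\ell}\le(1-\eta)b,\qquad \av{W(\ell)}\le R((1-2\eta)b)+C\eta/b\le(1+O(\eta))R(b).
\]
The ratios $\ell_i/b$ lie in a fixed finite set.

If $b\to0$, use the uniform dither. If $b\to b_\infty>0$, carry out the construction with $b_\infty$ in place of $b$. Then fix a nearly optimal unbiased randomizer for each of the finitely many values of $\ell_i$, raising its levels if necessary so that their mean is exactly $\ell_i$. In both cases the variances are at most $(1+\eta)W(\ell_i)$ for large $n$, and the levels are bounded by a constant $\epsilon_{\max}$.

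Let $p_i$ be given by \eqref{eq:pay}, or by $\theta_i\ell_i$ under complete information. Pay a PU of type $i$ the amount $(p_i/\ell_i)\epsilon_u$. Her utility is then always nonnegative. Output $\hat s=\av Z$.

\emph{The draws.} Split the PUs who share a randomizer into blocks of size $m=\lceil nB^{-2/3}\rceil$, padding the last block with dummies. Note that $m\to\infty$. Divide the distribution of the level into $m$ equal quantile strata. In each block, assign the strata by a uniform random permutation, and draw independently within strata. Different blocks are independent. Each PU has the advertised marginal law, whatever the others sign.

For two PUs $u,v$ in one block, consider centered functions of their own levels and outputs, with conditional means $a_u(j),a_v(j)$ in stratum $j$. Their covariance is
\[
-\frac1{m(m-1)}\sum_ja_u(j)a_v(j).
\]
Taking $a_u=a_v$ proves \eqref{eq:cov}. Next take the functions $Z_u-x_u$. Summing over pairs and using $\sum_j(\sum_ua_u(j))^2\ge0$ gives
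\[
\Var\sum_uZ_u\le\frac m{m-1}\sum_u\Var Z_u .
\]
The MSE is therefore at most $(1+O(\eta))\sigma_n^2$.

\emph{The budget.} A draw from one stratum is at most the mean of the next. So the levels in a block sum to at most $m\ell_i+\epsilon_{\max}$. Under incomplete information, types with equal $\ell_i$ have the same unit price, which is at most $\overline\theta$. The total payment is thus always at most
\[
(1-\eta+o(1))B+O(n/m+mb+1)=(1-\eta+o(1))B\le B .
\]
Under complete information the expected payment obeys the same bound.

\emph{The tails.} The error of each block is $O(m)$. This is clear if $b_\infty>0$. If $b\to0$, a block has $O(mb+1)$ nonzero outputs, each of size $O(1/b)$, and $1/b\le m$. Since $n\sigma_n\asymp n/\sqrt B$, we have $m=o(n\sigma_n)$. By Lindeberg's theorem, for any sequence of readings, every limit law of $(\hat s-s)/\sigma_n$ is centered Gaussian with variance at most $1+O(\eta)$. Letting $\eta\to0$ slowly completes the proofs of Theorems \ref{thm:complete} and \ref{thm:main}(b).

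\subsection{Large Budgets}

The levels $\ell_i$ in (c) tend to infinity and are a decreasing function of $\varphi_i$. They satisfy
\[
\av{\varphi\ell}=b,\qquad e^{-2\ell_i/3}=\varphi_i\exp\Big(-\frac{2b}{3\theta_k}-H\Big).
\]
Lemmas \ref{lem:large} and \ref{lem:iron} give the upper bound.

For the lower bound, take any feasible mechanism and draw the readings independently from the density $\pi$ of Appendix \ref{app:large}. Each message depends only on the past and on one PU's reading and coins. By induction on the rounds, the readings are independent given $T$. Given the levels, $\E[X_u\mid T]$ is an $\epsilon_u$-private function of $X_u$. Hence, by \eqref{eq:tangent},
\[
n\cdot\MSE\ge\av{\E\Var(X_u\mid T)}\ge\av{\E D(\epsilon_u)}
\ge(1-\eta)\kappa_\infty\Big\langle e^{-2\ell_u/3}\Big(1+\tfrac23(\ell_u-\E\epsilon_u)\Big)\Big\rangle .
\]
The weights $e^{-2\ell_u/3}$ are proportional to $\varphi_u$, and $\av{\varphi\,\E\epsilon}\le b=\av{\varphi\ell}$. So the right side is at least $(1-\eta)\kappa_\infty\av{e^{-2\ell/3}}$. Since $\av\varphi=\theta_k$ and $\eta$ is arbitrary, (c) follows. \hfill$\square$

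\end{document}
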